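# How Large an Outlier Can the Loss Create? A Sharp Ceiling for the Displacement Spectrum of Lazy Low-Rank Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer LQZO moves along rank-$r$ probes $UV^\top$, keeps $V$ for $τ$ steps, and clips its scalar feedback. Its reported displacements have a dominant singular value. We ask how much of such an outlier any loss could be responsible for. For fixed $r$ and $τ$, and a number of steps proportional to the matrix dimensions, we bound the top singular value by the solution of one scalar differential equation. The bound holds for every loss. For Gaussian $V$ it is attained by adaptively chosen linear losses, and for Rademacher $V$ we bracket the worst case. We also bound the ratio of the top two singular values, without assuming clipping. For $r\ge2$ and long refresh intervals, a ratio $x$ in a block with $m$ rows requires $m(x^2-1-2\log x)$ steps to leading order, and this many suffice. By contrast, a factor with entries in $\{0,1\}$ creates an outlier with no help from the loss. Its predicted size is close to the published LQZO ratios.

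## 1 Introduction

Zeroth-order (ZO) fine-tuning replaces the gradient by a random probe times a finite difference [2]. QZO applies this to quantization scales [4]. LQZO, due to Wang et al. [1], combines it with the lazy low-rank probes of [3] and draws one factor from a Rademacher law.

Part of the evidence in [1] is spectral. Accumulated QZO updates have flat spectra, while accumulated LQZO updates have ratios $σ_1/σ_5$ between 4.4 and 8.6. The authors caution that the probes themselves affect these spectra. They do not quantify the effect, and their analysis excludes laziness and clipping.

The difficulty is adaptivity. The loss supplies only one scalar per step, but that scalar depends on every earlier probe. A loss can therefore follow and amplify the largest fluctuation of the noise. We determine how far this can go. There are three contributions.

(1) **A sharp ceiling.** For the lazy, clipped algorithm we bound the top singular value uniformly over losses. For Gaussian $V$, the bound is exact at every rank, refresh interval, aspect ratio and time.

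(2) **The cost of a single outlier.** We bound $σ_1/σ_r$ for arbitrary losses and step sizes. The bound is sharp as $τ\to\infty$, for both laws of $V$.

(3) **A diagnostic.** The ratios in [1] are hard to reconcile with these bounds. They agree with a formula for an uncentered factor that has no fitted parameter.

## 2 Related Work

**Geometry of forward-only updates.** Hoy et al. [5] find that evolution-strategy updates are dominated by a random walk. Altaf [6] argues that rank measures of updates need a random-matrix baseline. We supply the baseline for lazy low-rank probes and the largest possible departure from it.

**Spiked matrices.** In classical spiked models, an outlier appears only above a critical signal strength [7, 8]. The same holds when samples are weighted by their overlap with a fixed direction [9]. Here the direction can react to the noise, and the threshold disappears.

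**Online balancing.** Fiedler et al. [10] find the exact limit of online $\ell_\infty$ balancing of Gaussian vectors. Kızıldağ and Li [11] determine, up to constants at small margin, the online threshold for minimizing the spectral norm of signed sums of dense Gaussian matrices. We maximize the spectral norm, with low-rank inputs that share factors.

**Barrier potentials.** Our upper bound uses the barrier method of Batson, Spielman and Srivastava [12], with a higher power of the resolvent as in [13]. The method was adapted to independent random samples in [14, 15].

**Our Contribution.** To our knowledge, no exact constant was known for the online maximum of the spectral norm with low-rank inputs. The main new step reduces each refresh interval to a $τ$-step control problem in $\mathbb R^r$.

## 3 Rethinking Displacement Spectra

Low-rank probes can produce large spectral ratios for trivial reasons. One unusually heavy refresh interval contributes $r$ large, nearly equal singular values. Hence $σ_1/σ_q$ has no general bound when $q>r$.

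A single outlier is different, because it must separate from the other $r-1$ values. This is what [1] describes for its Figure 5: at $r=2$, one singular value exceeds $0.2$ and the others lie below $0.05$. This suggests our question:

*Over all losses, how large can the top singular value become in $T$ steps, and how far can it separate from the second?*

## 4 Methodology

### 4.1 Preliminaries

Fix one $m\times n$ block and run $J$ refresh intervals, so that $T=τJ$. The normalized displacement after $j$ intervals is

$$D_j=\frac1{\sqrt{mn}}\sum_{l\le j}W_lV_l^\top,\qquad W_l=\sum_{i=1}^τ a_{l,i}U_{l,i}. \tag{1}$$

Write $D=D_J$ and $a_l=(a_{l,1},\dots,a_{l,τ})$. Singular values are listed in decreasing order and padded with zeros. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

**Assumption 4.1 (Probes and Scaling).** *The factors $U_{l,i}\in\mathbb R^{m\times r}$ and $V_l\in\mathbb R^{n\times r}$ are independent and have i.i.d. entries. The entries of $U$ are standard Gaussian. Those of $V$ are standard Gaussian or Rademacher. The numbers $r$, $τ$ and $t>0$ are fixed, $m\to\infty$, $m/n\toκ\in(0,\infty)$, and $J=\lfloor tm\rfloor$.*

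**Assumption 4.2 (Online Rule).** *Each $a_{l,i}$ is a measurable function of the factors of earlier intervals, of $V_l,U_{l,1},\dots,U_{l,i}$, and of a seed independent of the block's factors.*

Algorithm 1 of [1] is an online rule for every loss, smoothing radius and learning-rate schedule. The seed contains the mini-batches and the probes of the other blocks.

We consider constraints $a_l\in\mathcal A$, where $\mathcal A$ is either the *cube* $[-τ^{-1/2},τ^{-1/2}]^τ$ or the unit *ball* of $\mathbb R^τ$. Up to scaling, the cube describes scalar clipping with a bounded learning rate. A sequence is *saturated* if $|a_l|=1$ for every $l$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over rules.

### 4.2 The Ceiling Equation

**The noise edge.** For $s>0$, put

$$Z_s(f)=(1+f)(1+κf)(1+rs/f),\qquad e(s)^2=\min_{f>0}Z_s(f).$$

For $z\ge e(s)$, let $f(s,z)$ be the smaller positive root of $Z_s(f)=z^2$. Set $e(0)=1$, and $f(0,z)=0$ for $z>1$. Define

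$$g_1=\frac{1+f}{z},\qquad g_2=\frac{1+κf}{z}.$$

**The problem within an interval.** Let $ξ_1,\dots,ξ_τ$ be independent standard Gaussian vectors in $\mathbb R^r$, revealed one at a time. For $v\in\mathbb R^r$, define

$$M(v)=\sup\ \mathbb E\big[|ω|^2+2\langle v,ω\rangle\big],\qquad ω=\sum_{i\leτ}a_iξ_i. \tag{2}$$

The supremum is over possibly randomized choices of $a\in\mathcal A$ in which $a_i$ is fixed before $ξ_{i+1}$ is revealed. For the cube, the greedy choice

$$a_i=τ^{-1/2}\operatorname{sign}\Big\langle v+\sum_{k<i}a_kξ_k,\ ξ_i\Big\rangle \tag{3}$$

is optimal (Sec. A.1).

**The equation.** Let $ζ=V^\top y$ for a deterministic unit vector $y$. Let $b_+(s,z)$ and $b_-(s,z)$ be the supremum and infimum, over $n$ and $y$, of

$$\frac{g_2\,\mathbb E\,M(\sqrtκ\,ζ/g_2)+κr\,g_1}{2(1-g_1g_2)}. \tag{4}$$

For Gaussian $V$ we have $ζ\sim N(0,I_r)$, so $b_+=b_-$. Define $z_\pm(t)$ as the limit, as $z_0\downarrow1$, of the solution at time $t$ of

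$$z'(s)=b_\pm(s,z(s)),\qquad z(0)=z_0. \tag{5}$$

### 4.3 Spectral Analysis

All proofs are in App. A. We first show that the loss has no influence on the bulk of a saturated run.

**Theorem 4.3 (Bulk).** *There is a probability measure $ν_t$, whose support has right endpoint $e(t)$, with the following property. Fix $ε>0$, an integer $q$ and a Lipschitz function $φ$. W.h.p., simultaneously for all saturated sequences, online or not,*

$$\Big|\frac1m\sum_{i\le m}φ(σ_i(D))-\intφ\,dν_t\Big|\leε,\qquad σ_q(D)\ge e(t)-ε,$$

*and at most $\log m$ singular values exceed $e(t)+ε$.*

**Theorem 4.4 (Sharp Ceiling).** *Let $\mathcal A$ be the cube or the ball, and let $ε>0$.*

*(a) Every online rule with values in $\mathcal A$ satisfies $σ_1(D)\le z_+(t)+ε$ w.h.p.*

*(b) Some online rule with values in $\mathcal A$ satisfies $σ_1(D)\ge z_-(t)-ε$ and $σ_2(D)\le e(t)+ε$ w.h.p.*

*(c) For every $t>0$, $z_+(t)\ge z_-(t)>e(t)$. For Gaussian $V$, $z_+=z_-$.*

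For saturated rules, the two theorems give $σ_1/σ_q\le z_+(t)/e(t)+ε$ for every fixed $q$. For the cube, the rule in (b) is a run of the clipped algorithm on linear losses whose rank-one gradients are chosen from the history.

The law of $V$ matters. For the cube, the Gaussian ceiling grows like $t\sqrt{2κτ/π}\,\mathbb E|ζ|$ as $t\to\infty$. Rademacher factors can reach $t\sqrt{2κτr/π}$, which is strictly larger (Sec. A.1).

The next result places no constraint on the coefficients. Let $χ^2=\mathbb E\|Ξ\|^2$, where $Ξ$ is a standard Gaussian $τ\times r$ matrix.

**Theorem 4.5 (Cost of a Single Outlier).** *Let $r\ge2$, and let $z_+$ refer to the ball.*

*(a) If $κrt<1$ and $ε>0$, every online rule satisfies w.h.p.*

$$σ_1(D)\le\Big(\frac{z_+(t)}{\sqrt{1-κrt}}+ε\Big)σ_r(D).$$

*(b) For any $x_1>1$, put $\bar f=rt/(x_1^2-1)$ and $c^2=(1+\bar f)(1+κ\bar f)$. Then $z_+(t)\le cx$, where $x>x_1$ solves*

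$$\int_{x_1}^{x}\frac{2(u-1/u)}{χ^2+κr+2χ\sqrt{κr}\,u}\,du=t.$$

*(c) Fix $x>1$ and $ε>0$, and suppose that*

$$T/m\to x^2-1-2\log x.$$

*For every sufficiently large $τ$, all online rules satisfy $σ_1\le(x+ε)σ_r$ w.h.p. Some online rule satisfies $D\ne0$ and $σ_1\ge(x-ε)σ_2$ w.h.p.*

The cost in (c) depends only on the number of rows of the freshly drawn factor. For long intervals, the reshaping $(m,n)\mapsto(m/γ,γn)$ of [1] therefore divides it by $γ$.

These bounds require a centered factor.

**Proposition 4.6 (Uncentered Factor).** *Let the entries of $V$ instead be uniform on $\{0,1\}$. Let the coefficients be saturated and independent of the block's factors. For every fixed $q\ge2$, in probability,*

$$\frac{σ_1(D)}{σ_q(D)}=(1+o(1))\frac{\sqrt{rT/τ}}{e(t)}.$$

## 5 Comparison with the Reported Spectra

We ran no new experiments. We evaluate the formulas at the settings of Table 7 in [1], where $r=2$ and $τ=50$. The block shapes follow from group size 128 and $γ=8$.

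**Ceilings.** For the $512\times1024$ block *fc2*, we use Theorem 4.5(b) with $x_1=2$ and $χ^2\le60$.

| Steps $T$ | 1000 | 3000 | 6000 |
|---|---|---|---|
| Bound on $σ_1/σ_5$, saturated rules | 2.3 | 2.9 | 3.6 |
| Bound on $σ_1/σ_2$, all rules | 3.1 | 4.9 | 7.7 |
| Reported $σ_1/σ_5$ | 5.05 | 7.21 | 8.54 |

The reported values exceed both bounds, although the bounds allow the loss to devote every step to this block. The second comparison presumes $σ_2\approxσ_5$, as the single outlier described for this block suggests.

**An uncentered factor.** Each entry below gives the prediction of Proposition 4.6, followed by the reported $σ_1/σ_5$.

| Block | $T=1000$ | $T=3000$ | $T=6000$ |
|---|---|---|---|
| Attention, $512\times256$ | 4.20 / 4.40–5.49 | 5.75 / 6.16–7.10 | 6.71 / 7.30–8.32 |
| *fc1*, $2048\times256$ | 4.43 / 4.76 | 6.26 / 6.90 | 7.47 / 7.94 |
| *fc2*, $512\times1024$ | 4.67 / 5.05 | 6.73 / 7.21 | 8.14 / 8.54 |

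The formula reproduces the size of the ratios and their growth with $T$. The feed-forward entries exceed it by about 5–10%. An excess is expected, since at finite size $σ_5$ typically lies below the limiting edge.

This is evidence, not proof, that the binary factor was uncentered in these runs. Our formulas are asymptotic, we have not inspected the code, and [1] states that Bernoulli draws are mapped to $\pm1$. The point is worth checking. An uncentered factor has $\mathbb E[VV^\top]/r=(I+\mathbf 1\mathbf 1^\top)/4$, so it would act as a strong preconditioner.

## 6 Conclusion

The largest singular value that a loss can create with lazy low-rank probes is bounded by a scalar equation, which is exact for Gaussian factors. For long refresh intervals, a single outlier has an explicit cost in steps.

**Limitations.** At fixed $τ$, the worst case for Rademacher factors and the largest unconstrained ratio $σ_1/σ_2$ are only bracketed. The extremal losses depend on the history, and we do not claim that a fixed training loss attains the ceiling. We give no finite-size error bounds. The results do not bear on the task accuracies measured in [1].

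## A Proof

Constants $C$ may depend on the fixed parameters. In Secs. A.3–A.5, the terms $o(1)$ are deterministic and uniform over intervals and rules.

### A.1 The Ceiling Equation

**Optimal choices in (2).** Backward induction over the compact action sets gives an optimal choice that is a measurable function of $v$ and the revealed $ξ_i$.

Maximizing (2) is the same as maximizing $\mathbb E|v+ω|^2$. For the cube, the value of this problem with any number of remaining steps is convex and rotation invariant in $v$. It is therefore nondecreasing in $|v|$, which proves that (3) is optimal. For the ball, convexity in $a_τ$ lets the last step use all the remaining budget. In both cases we may take $|a|=1$.

**Regularity.** Let $Ω=\{(s,z):s\ge0,\ z>e(s)\}$. The function $e$ is strictly increasing. It is continuous at $0$ because $1\le e(s)^2\le Z_s(\sqrt{rs})$.

For $s>0$, $Z_s$ is strictly convex. Hence $f$ is smooth above the edge, continuous up to it, and strictly increasing in $s$. Smoothness at $s=0$ follows from the implicit function theorem applied to $z^2f=(1+f)(1+κf)(f+rs)$.

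We have $g_1g_2=f/(f+rs)<1$ for $s>0$, and $g_1g_2=z^{-2}$ for $s=0$. The expression

$$g_2M(\sqrtκζ/g_2)=\sup\ \mathbb E\big[g_2|ω|^2+2\sqrtκ\langleζ,ω\rangle\ \big|\ ζ\big]$$

is $rτ$-Lipschitz in $g_2$. Thus $b_\pm$ are locally Lipschitz on $Ω$, and continuous up to the edge for $s>0$.

**Proof of Theorem 4.4(c).** A constant unit coefficient vector gives the speed

$$b_0=\frac{r(g_2+κg_1)}{2(1-g_1g_2)},\qquad\text{so that}\qquad 2zb_0=\frac{(1+κ+2κf)(f+rs)}{s}.$$

At the minimizer of $Z_s$,

$$\frac{1+κ+2κf}{(1+f)(1+κf)}=\frac{rs}{f(f+rs)}.$$

There $2zb_0=r(1+f)(1+κf)/f=\partial_sZ_s(f)$. Hence

$$b_0(s,e(s))=e'(s). \tag{6}$$

Given $ζ$, the choice $a_i=τ^{-1/2}\operatorname{sign}\langleζ,ξ_i\rangle$, with $\operatorname{sign}0=1$, has $\mathbb E|ω|^2\ge r$ and $\mathbb E\langleζ,ω\rangle=\sqrt{2τ/π}\,|ζ|$. Each coordinate of $ζ$ has variance one and fourth moment at most three, so $\mathbb E|ζ|\ge3^{-1/2}$. Therefore $b_+\ge b_-\ge b_0+c_0$ for a constant $c_0>0$.

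By (6), on each compact time interval in $(0,\infty)$ there is a strip $e<z\le e+δ$ in which $b_\pm\ge e'+c_0/2$. So a solution with $z_0>1$ never reaches the edge. It cannot blow up, because $b_\pm$ are bounded for large $z$ and bounded $s$.

Using the strip on $[t/2,t]$ gives $z(t)-e(t)\ge\min\{δ,c_0t/4\}$ for every $z_0>1$. Solutions are monotone in $z_0$, so the limits $z_\pm$ exist. The comparison principle gives $z_+\ge z_-$. ∎

**Large times.** Solutions satisfy $z(s)\ge c_0s$, while $Z_s(1)=O(s)$. So eventually $f\le1$, and $g_1,g_2\to0$. For the cube, $M(v)=2\sqrt{2τ/π}\,|v|+O(1)$, which gives the Gaussian growth rate stated after Theorem 4.4.

For Rademacher $V$, take $a_{l,i}=τ^{-1/2}\operatorname{sign}(U_{l,i}V_l^\top)_{11}$. These probe entries are i.i.d. $N(0,r)$, so the $(1,1)$ entry of $D$ tends to $t\sqrt{2κτr/π}$.

### A.2 The Bulk

We use the following known result. Let $G$ be a standard Gaussian $m\times rj$ matrix, independent of $\mathbf V=[V_1,\dots,V_j]$, and let $j/m\to s>0$. Then, in probability:

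- The empirical law of the first $m$ singular values of $G\mathbf V^\top/\sqrt{mn}$ converges to a law $ν_s$ [16].
- The right endpoint of $ν_s$ is $e(s)$, and $\int σ^2/(z^2-σ^2)\,dν_s=f(s,z)$ for $z>e(s)$ [17].
- The top singular value converges to $e(s)$. This is the corollary to Theorem 1.1 of [18], applied conditionally on $\mathbf V$, together with [19].

The formula for $f$ is the $S$-transform identity for the product of Marchenko–Pastur laws with ratios $rs$ and $κrs$.

Fix $δ>0$. For a matrix considered at time $s$, put

$$\hat f(z)=\frac1m\sum_{σ_i\le e(s)+δ}\frac{σ_i^2}{z^2-σ_i^2}.$$

Call the matrix *regular at time $s$* if at most $2\log m$ singular values exceed $e(s)+δ$, and $\hat f(z)\le f(s,z)+ε_m$ for all $z\ge e(s)+2δ$.

**Lemma A.1.** *There are $ε_m\to0$ and an event $\mathcal E$ of probability $1-o(1)$, depending only on the factors, on which the following hold for all $j\le J$ and all sequences with $|a_l|\le1$.*

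*(i) $\|D_j\|\le C$, and $D_j$ is regular at time $j/m$.*

*(ii) If the sequence is saturated, then $|\hat f(z)-f(j/m,z)|\leε_m$ for $z\ge e(j/m)+2δ$.*

*Both conclusions persist after adding a matrix of rank $r$ and bounded norm.*

**Proof of Lemma A.1 and Theorem 4.3.** W.h.p., the concatenation of all the $U$'s and that of all the $V$'s have norm at most $C\sqrt m$. Then $\|D_j\|\le C\max_l|a_l|$. By linearity, changing every $a_l$ by at most $α$ changes $D_j$ by at most $Cα$.

First fix $s>0$ and $j=\lfloor sm\rfloor$. For a deterministic saturated sequence, $\mathbf W=[W_1,\dots,W_j]$ is standard Gaussian and independent of $\mathbf V$. Let $k=\lfloor\log m\rfloor$. Given $\mathbf V$ with $\|\mathbf V\|\le C\sqrt m$, the statistics

$$\frac1m\sum_{i\le m}φ(σ_i(D_j))\qquad\text{and}\qquad\frac1k\sum_{i\le k}σ_i(D_j)$$

are Lipschitz in $\mathbf W$ for the Frobenius norm, with constants $C/m$ and $C/\sqrt{km}$. By Gaussian concentration, a fixed deviation from the conditional mean has probability at most $2e^{-km/C}$. By the quoted result, these means are w.h.p. $\intφ\,dν_s+o(1)$ and at most $e(s)+o(1)$, respectively.

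Saturated sequences have an $α$-net of size at most $(3/α)^{τJ}=e^{O(m)}$. A union bound, with $α$ small, makes both estimates uniform over saturated sequences.

This proves Theorem 4.3, apart from the lower bound on $σ_q$. For that bound take $φ(σ)=(σ-e(t)+ε)_+$, which has positive integral. Since $\|D\|\le C$, a positive fraction of the singular values exceed $e(t)-ε$.

Every sequence with $|a_l|\le1$ is a convex combination of saturated ones. The second statistic is convex in $D_j$. So is the first when $φ$ is convex and nondecreasing. Their upper bounds therefore extend to all such sequences. Apply this to $φ(σ)=σ^2/(z^2-σ^2)$, continued linearly beyond $e(s)+δ$. The singular values beyond that point contribute $O(\log m/m)$. This gives (i) and (ii) at fixed $(s,z)$, with any fixed tolerance.

For uniformity, use finite grids in $s$ and $z$. The outlier count extends between grid times by padding with zero coefficients and using continuity of $e$. A time change of $α$ is a perturbation of rank $O(αm)$, so by interlacing it changes $\hat f$ by $O(α)$. The function $f$ is uniformly continuous away from the edge, $\hat f$ is Lipschitz in $z$ there, and both vanish as $z\to\infty$. Now let the tolerance tend to zero slowly. The last assertion of the lemma also follows from interlacing. ∎

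### A.3 One Refresh Interval

For an $m\times n$ matrix $B$, write

$$H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad Y=\begin{pmatrix}W/\sqrt m&0\\0&V/\sqrt n\end{pmatrix},\qquad S=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}.$$

Adding $WV^\top/\sqrt{mn}$ to $B$ replaces $H$ by $H+YSY^\top$. For $(s,z)$ in a compact subset of $Ω$, put

$$\barΓ=\operatorname{diag}(g_1I_r,g_2I_r),\qquad \bar K=(S-\barΓ)^{-1}=\frac1{1-g_1g_2}\begin{pmatrix}g_2I_r&I_r\\I_r&g_1I_r\end{pmatrix}.$$

**Monotonicity.** Suppose that $0\preceqΓ\preceqΓ'$, where $Γ'=\barΓ+o(1)I$. Then

$$\|Γ^{1/2}SΓ^{1/2}\|\le\|Γ'^{1/2}SΓ'^{1/2}\|=\sqrt{g_1g_2}+o(1), \tag{7}$$

which is bounded away from one. Hence $K=(S-Γ)^{-1}$ exists and is bounded. The same holds along the segment from $Γ$ to $Γ'$, where the derivative of the inverse has the form $K(Γ'-Γ)K\succeq0$. Thus

$$K\preceq\bar K+o(1)I. \tag{8}$$

**Drift.** Let $w=(x,y)/\sqrt2$, where the unit vectors $x,y$ are determined before the interval. Put $ξ_i=U_i^\top x$, $ω=W^\top x=\sum_i a_iξ_i$ and $ζ=V^\top y$. Then

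$$w^\top Y\bar KY^\top w=\frac{g_2|ω|^2/m+2\langleω,ζ\rangle/\sqrt{mn}+g_1|ζ|^2/n}{2(1-g_1g_2)}. \tag{9}$$

Given the past and $V$, the $ξ_i$ are independent standard Gaussian vectors, and any online rule with values in $\mathcal A$ is admissible in (2). The mean of (9), given the past, is therefore:

- at most $(b_++o(1))/m$ for every such rule;
- at least $(b_--o(1))/m$ for the rule that attains $M(\sqrtκζ/g_2)$;
- equal to $(b_0+o(1))/m$ if $W$ is standard Gaussian and independent of $V$ and the past.

### A.4 The Upper Bound

**Lemma A.2 (Barrier).** *Either let $W_j$ come from an online rule with values in $\mathcal A$ and put $b=b_+$, or let $W_j$ be standard Gaussian, independent of $V_j$ and the past, and put $b=b_0$. Let $z\in C^1[0,t]$ satisfy*

$$z(s)\ge e(s)+2δ,\qquad z'(s)\ge b(s,z(s))+δ.$$

*Let $B_j$ be adapted matrices with $\|B_0\|\le z(0)-δ$ and*

$$σ_i(B_j)\leσ_i\big(B_{j-1}+W_jV_j^\top/\sqrt{mn}\big)\quad\text{for all }i.$$

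*For large $m$, the probability that every $B_j$ is regular at time $j/m$ and some $σ_1(B_j)\ge z(j/m)$ is at most $m^{-10}$.*

**Proof.** Put $p=20$ and $z_j=z(j/m)$. Let $H_j$ be the symmetric matrix associated with $B_j$, and define

$$Φ_j=\operatorname{tr}(z_j-H_j)^{-p},$$

with $Φ_j=\infty$ if $σ_1(B_j)\ge z_j$. This potential increases in each singular value, because $(z-σ)^{-p}+(z+σ)^{-p}$ does. Also $Φ_0=O(m)$. We show that it stays below $2m^2$.

*Concentration.* Condition on the past, and suppose that $B_{j-1}$ is regular and $Φ_{j-1}\le2m^2$. Evaluate $\barΓ$ at $((j-1)/m,z_{j-1})$, and set

$$R=(z_j-H_{j-1})^{-1},\qquadΓ_k=Y^\top R^kY,\qquadγ_k=\operatorname{tr}Γ_k.$$

Then $\|R\|\le2m^{1/10}$, and all but $2\log m$ eigenvalues of $R$ are at most $1/δ$. So $\operatorname{tr}R^2$ and $\operatorname{tr}R^4$ are $O(m)$.

The diagonal blocks of $R$ have traces $(m+F)/z_j$ and $(n+F)/z_j$, where $F=\sum_iσ_i^2/(z_j^2-σ_i^2)$. The outliers contribute $o(m)$ to $F$. By regularity, the normalized traces are at most $g_1+o(1)$ and $g_2+o(1)$.

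The Hanson–Wright inequality [20] shows that a quadratic form with matrix $A$ in the entries of the new factors deviates from its mean by at most $C\|A\|_F\log m$, except with probability $m^{-100}$. Apply it to the finitely many pairs of columns of $U_{j,1},\dots,U_{j,τ},V_j$. On an event $\mathcal G_j$ of conditional probability $1-O(m^{-100})$, simultaneously for all $|a_j|\le1$,

$$Γ_1\preceq\barΓ+o(1)I,\qquadγ_2\le C,\qquadγ_k\le\frac{C\log m}{m}\operatorname{tr}R^k\quad(k\le p+1). \tag{10}$$

By Cauchy–Schwarz in the coefficients, we also have $\mathbb Eγ_k\le C\operatorname{tr}R^k/m$.

*The increment.* On $\mathcal G_j$, (7) shows that $z_j-H_{j-1}-YSY^\top$ is positive definite. By Woodbury's identity its inverse is $R+P$, where $P=RYKY^\top R$ and $K=(S-Γ_1)^{-1}$.

Expand $\operatorname{tr}(R+P)^p$. The terms linear in $P$ sum to $p\operatorname{tr}(KΓ_{p+1})$. A term with $\ell\ge2$ factors $P$ has absolute value at most $C\prod_{i\le\ell}γ_{k_i+2}$, where $k_i\ge0$ and $\sum_ik_i=p-\ell$. The numbers $γ_{k+2}$ are the moments of a positive measure on $(0,\infty)$ of mass $γ_2$. Hölder's inequality therefore bounds this product by $γ_2^{\ell-1}γ_{p-\ell+2}$.

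Convexity in $z$ gives $\operatorname{tr}R^p\leΦ_{j-1}-p(z_j-z_{j-1})\operatorname{tr}R^{p+1}$. With (8), we obtain $Φ_j-Φ_{j-1}\le X_j$ on $\mathcal G_j$, where

$$X_j=p\operatorname{tr}(\bar KΓ_{p+1})+o(1)γ_{p+1}+C\sum_{k=2}^pγ_k-p(z_j-z_{j-1})\operatorname{tr}R^{p+1}.$$

Since $\operatorname{tr}R^k\le Cm^{2.1}$ for $k\le p+1$, (10) gives $|X_j|\le m^{1.2}$ on $\mathcal G_j$.

*Negative drift.* Suppose also that $Φ_{j-1}\ge m^2$. Since $z_j-z_{j-1}=O(1/m)$ and $\|R\|\le 2m^{1/10}$, we have $\operatorname{tr}R^p\ge m^2/2$. The power-mean inequality gives $\operatorname{tr}R^{p+1}\ge m^{1/p}\operatorname{tr}R^p/C$. Hence, for $k\le p$,

$$\operatorname{tr}R^k\le m+n+\operatorname{tr}R^p=o(\operatorname{tr}R^{p+1}).$$

The matrix $H_{j-1}$ has an eigenbasis consisting of vectors $(x_i,\pm y_i)/\sqrt2$ and $|m-n|$ further null vectors. Apply the drift bound for (9) to the former. The latter contribute $O(1)$ in total. This gives

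$$\mathbb E\operatorname{tr}(\bar KΓ_{p+1})\le\frac{b+o(1)}m\operatorname{tr}R^{p+1}.$$

The hypothesis on $z'$ now yields $\mathbb EX_j\le-pδ\operatorname{tr}R^{p+1}/(2m)$. By Cauchy–Schwarz, $\mathcal G_j^c$ contributes $o(1)$ to this mean. So $\mathbb E[X_j\mathbf 1_{\mathcal G_j}]\le0$.

*No crossing.* Let $\tilde X_j=X_j\mathbf 1_{\mathcal G_j}$ when $B_{j-1}$ is regular and $m^2\leΦ_{j-1}\le2m^2$. Let $\tilde X_j=0$ otherwise. These are supermartingale differences bounded by $m^{1.2}$.

Suppose that all $B_j$ are regular, all the relevant events $\mathcal G_j$ hold, and $Φ$ exceeds $2m^2$. Consider its last previous visit below $m^2$. The next value is at most $m^2+m^{1.2}$, so some consecutive sum of the $\tilde X_j$ exceeds $m^2/2$. By Azuma's inequality, this has probability at most $J^2e^{-m^{0.6}/C}$. The events $\mathcal G_j^c$ add $O(m^{-99})$. ∎

**Proof of Theorem 4.4(a).** Solve $z'=b_++α$ from $z_0>1$. Taking $z_0$ close to one and then $α$ small gives $z(t)\le z_+(t)+ε$. Apply Lemmas A.1 and A.2 with $B_j=D_j$ and $δ$ small. ∎

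### A.5 Attaining the Ceiling

**Proof of Theorem 4.4(b).** Choose $β>0$ with $e(t+β)\le e(t)+ε$. Choose $z_0\in(1,e(β))$ close to one.

*The rule.* Number the intervals $0,\dots,J-1$. In interval $0$, use the constant coefficients $z_0τ^{-1/2}$. The resulting $D_0$ has rank at most $r$, and its norm tends to $z_0$ in probability.

Write $λ_j=σ_1(D_j)$. In interval $j\ge1$, let $(x,y)$ be a top singular pair of $D_{j-1}$, and put $s=(j-1)/m$. If $λ_{j-1}>e(s)$, use a saturated optimal choice for $M(\sqrtκ\,V_j^\top y/g_2)$, with $ξ_i=U_{j,i}^\top x$ and $g_2$ evaluated at $(s,λ_{j-1})$. Otherwise use the constant coefficients $τ^{-1/2}$.

Lemma A.1, including (ii), applies to this process. At the end we divide all coefficients by $z_0$, which puts them in $\mathcal A$.

*The top singular value.* For small $α>0$, let $\underline z$ solve $\underline z'=b_--α$ from $z_0-α$. Choose $δ$ with $\underline z\ge e+2δ$ on $[0,t]$. Call interval $j$ *active* if $D_{j-1}$ satisfies the conclusions of Lemma A.1 and $λ:=λ_{j-1}\ge e(s)+2δ$. This is determined by the past.

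In an active interval, let $R_0$ equal $(λ-H_{j-1})^{-1}$ on the eigenvectors whose eigenvalues have absolute value at most $e(s)+δ$. Let it vanish on the others. Then $\|R_0\|\le1/δ$. Put

$$w=(x,y)/\sqrt2,\qquad u=Y^\top w,\qquadΓ=Y^\top R_0Y,\qquad K=(S-Γ)^{-1}.$$

Lemma A.1(ii), $|a_j|=1$ and Hanson–Wright give

$$Γ=\barΓ+o(1),\qquad\|Y\|\le C,\qquad|u|^2\le C\log m/m,$$

except with probability $O(m^{-100})$.

Use the test vector $ψ=w+R_0YKu$. It satisfies $Y^\topψ=SKu$ and $|ψ|^2=1+O(|u|^2)$. Moreover,

$$ψ^\top(H_{j-1}+YSY^\top-λ)ψ=-u^\top KΓKu+u^\top KSKu=u^\top Ku.$$

Consequently,

$$λ_j-λ_{j-1}\ge u^\top\bar Ku-o(1)|u|^2.$$

By (9), the right side has conditional mean at least $(b_-(s,λ)-o(1))/m$ and second moment $O(m^{-2})$. By Doob's inequality, the following holds w.h.p. on every stretch of active intervals:

$$λ_j-λ_i\ge\frac1m\sum_{l=i}^{j-1}b_-(l/m,λ_l)-o(1). \tag{11}$$

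Let $d_j=λ_j-\underline z(j/m)$, so that $d_0\geα/2$ w.h.p. Choose $α'\in(0,α/2)$ such that $b_-(s,z)\ge\underline z'(s)$ whenever $0\le z-\underline z(s)\leα'$.

Suppose that $j$ is the first index with $d_j\le0$. On $\mathcal E$, all intervals up to $j$ are active. Let $i<j$ be the last index with $d_i\geα'$. Then (11) gives $d_j\ge d_i-o(1)>0$, a contradiction. Thus the final top singular value is at least $\underline z(t)-o(1)$. As $α\to0$, $\underline z(t)$ tends to a value that is at least $z_-(t)$.

*The second singular value.* Let $B_j$ be $D_j$ with its chosen top singular component removed. On $\mathcal E$ it is regular.

In interval $j$, put $Π=I-xx^\top$ and $G_j=ΠW_j+xξ'^\top$, where $ξ'$ is a fresh standard Gaussian vector in $\mathbb R^r$. The coefficients depend on the new $U$'s only through $U_{j,i}^\top x$, and $|a_j|=1$. So $G_j$ is standard Gaussian and independent of $V_j$ and the past.

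We have $ΠD_j=Π(B_{j-1}+G_jV_j^\top/\sqrt{mn})$. Interlacing therefore gives

$$σ_i(B_j)=σ_{i+1}(D_j)\leσ_i(ΠD_j)\leσ_i\big(B_{j-1}+G_jV_j^\top/\sqrt{mn}\big).$$

Take the barrier $z(s)=e(s+β)$. It lies above $e(s)$, and $z(0)>z_0$. By (6) and the strict monotonicity of $f$ in time,

$$z'(s)=b_0(s+β,z(s))>b_0(s,z(s)).$$

Lemma A.2, with $δ$ small enough, gives $σ_2(D)\le e(t+β)$ w.h.p. Dividing by $z_0$ completes the proof. ∎

**Realization by losses.** For the cube, choose $y'$ with $V_j^\top y'=v+\sum_{k<i}a_kξ_k$. This is possible whenever $V_j$ has full column rank, which holds for all $j$ w.h.p. If the right side vanishes, either sign is optimal and we take any $y'$ with $V_j^\top y'\ne0$. The sign in (3) is that of $\langle xy'^\top,U_{j,i}V_j^\top\rangle$. So (3) is the clipped step for the linear loss $-L\langle xy'^\top,\cdot\rangle$, with $L$ large enough that clipping is active at every step w.h.p.

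### A.6 Unconstrained Rules

**Proof of Theorem 4.5(a).** Let $L=\max_l|a_l|$, which we may assume is positive. Since $L$ depends on the future, dividing by it does not give an online rule. We instead cover its possible values.

Fix $α>0$. For each step $h$ and integer $0\le k\le C\log m$, define an online rule with values in the ball as follows. It uses zero before step $h$. From step $h$ on, it divides the original coefficients by $(1+α)^k$ times the absolute value of the coefficient at step $h$. It uses zero whenever this is undefined or would leave the ball.

There are $O(m\log m)$ such rules. The event $\mathcal E$ is common to all of them. By Lemma A.2, w.h.p. they all satisfy $σ_1\le z_+(t)+α$.

Now take $h$ to be the first step whose coefficient has absolute value at least $L/m^2$. Take the least $k$ for which the divisor is at least $L$. The divisor is then at most $(1+α)L$, and no coefficient from step $h$ on is discarded. The earlier steps contribute $O(L/m^2)$ in norm. Hence

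$$σ_1(D)\le(1+α)(z_+(t)+α)L+o(L).$$

For the lower bound on $σ_r$, let $P_j$ project onto the orthogonal complement of the columns of all $V_l$ with $l\ne j$. It is independent of $V_j$ and has rank at least $n-rJ$. By Hanson–Wright, w.h.p. for all $j$ and all coefficients,

$$V_j^\top P_jV_j/n\succeq(1-κrt-o(1))I,\qquad W_j^\top W_j/m\succeq(1-o(1))|a_j|^2I.$$

Since $DP_j=W_jV_j^\top P_j/\sqrt{mn}$, we get $σ_r(D)\ge(\sqrt{1-κrt}-o(1))L$. Taking $α$ small proves (a).

**Proof of (b).** Start (5) at $z_0=cx_1$. For $0<s\le t$, the solution satisfies $z^2>c^2x_1^2=Z_t(\bar f)\ge Z_s(\bar f)$. Thus $f(s,z)\le\bar f$ and $g_1g_2\le c^2/z^2$.

In (2) we have $|ω|\le\|Ξ\|$, where $Ξ$ has rows $ξ_i$. So $\mathbb E|ω|^2\leχ^2$ and $\mathbb E\langleω,ζ\rangle\leχ\sqrt r$. With $u=z/c$, (4) gives

$$2(u-1/u)\,u'\leχ^2+κr+2χ\sqrt{κr}\,u.$$

Integrate, and use monotonicity in the initial condition.

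For $r=2$, the formula for the top eigenvalue of a $2\times2$ matrix and Jensen's inequality give $χ^2\leτ+\sqrt{2τ}$. This is the bound used in Sec. 5.

**Proof of (c).** Put $I(u)=u^2-1-2\log u$, so that $t=I(x)/τ$. As $τ\to\infty$, we have $t\to0$, $e(t)\to1$ and $χ^2/τ\to1$. Letting $τ\to\infty$ in (b), and then $x_1\downarrow1$, gives $\limsup z_+(t)\le x$. With (a), this proves the upper bound.

For the lower bound, choose $a_i=ξ_{i,1}/\sqrt{(1+α)τ}$ in (2) for as long as the budget lasts. The law of large numbers, followed by $α\to0$, gives $M(0)\ge(1-o(1))τ$. Since $M$ is convex and even, $M(v)\ge M(0)$.

As $f\ge0$, (4) gives $2zb_-\ge M(0)/(1-z^{-2})$. Integrating yields $I(z_-(t))\ge tM(0)$, so $\liminf z_-(t)\ge x$. Now apply Theorem 4.4(b). ∎

### A.7 The Uncentered Factor

**Proof of Proposition 4.6.** Write $\mathbf V=(\mathbf 1\mathbf 1^\top+\mathbf V')/2$, where $\mathbf V'$ is Rademacher. Then

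$$2D=\frac{(\mathbf W\mathbf 1)\mathbf 1^\top}{\sqrt{mn}}+\frac{\mathbf W\mathbf V'^\top}{\sqrt{mn}}.$$

Here $\mathbf W$ is standard Gaussian and independent of $\mathbf V'$. The first term has rank one and norm $(1+o(1))\sqrt{rJ}$. By the result quoted in Sec. A.2, every fixed leading singular value of the second term tends to $e(t)$. The triangle inequality gives $σ_1(2D)=(1+o(1))\sqrt{rJ}$. Interlacing gives $σ_q(2D)\to e(t)$ for every fixed $q\ge2$. ∎
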